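\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary to Theorem 3}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Ss}{\mathsf S}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}

\title{Stationarity, tails, and mixing of threshold autoregressions with a repeated unit root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider vector autoregressions of any order whose linear part has a single stochastic trend, integrated of order $d$, and is otherwise stable. The nonlinear part is a bounded intercept of threshold or smooth transition type that responds to the level of the series and pushes the trend toward the origin. The errors are IID with mean zero, a density locally bounded away from zero, and a finite moment of some order above two. We determine exactly when such a model has a stationary distribution. It always does if $d=1$ and never does if $d\ge3$. If $d=2$, the answer depends on an explicit ratio $\kappa$ of damping to error variance: the process is transient for $\kappa<1/6$, null recurrent for $1/6\le\kappa\le1/2$, and ergodic for $\kappa>1/2$. In the last case put $\alpha=3\kappa-3/2$. If the errors have a moment of order above $2\alpha+2$, the stationary distribution has Pareto tails of index $\alpha$ and the $\beta$-mixing coefficients are of exact order $n^{-\alpha}$. In particular, this happens with Gaussian errors.

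\bigskip
\noindent\textbf{JEL classification:} C22, C32

\medskip
\noindent\textbf{Keywords:} Threshold autoregression, I(2) process, subgeometric ergodicity, null recurrence, heavy tails, $\beta$-mixing.
\end{abstract}

\section{Introduction}

Stationarity and mixing of a nonlinear autoregression are usually established by viewing the model as a Markov chain and showing that the chain drifts toward the center of its state space. When the regression function is the sum of a linear part and a bounded part, stable roots of the linear part give ergodicity and an explosive root gives transience. With roots on the unit circle the bounded part matters, and several outcomes are possible (Trapletti, Leisch, and Hornik, 2000). Meitz and Saikkonen (2022a) give sufficient conditions for geometric and subgeometric ergodicity of univariate higher-order models with exactly one unit root. They mention necessary conditions and multivariate models as open topics.

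In this paper we ask when a regime-dependent intercept can make an integrated autoregression stationary, and what the resulting tails and mixing rates are. The model may be multivariate and the unit root may have any multiplicity $d$, provided that there is a single stochastic trend.

Two special cases show what is at stake. Let $\eps_t$ be independent and identically distributed (IID) standard normal errors and let $\lambda>0$. The model $y_t=y_{t-1}-\lambda\sgn(y_{t-1})+\eps_t$ is well known to be geometrically ergodic for every $\lambda$. Now consider
\begin{equation}\label{intro}
y_t=\tfrac32y_{t-1}-\tfrac12y_{t-3}-\lambda\sgn(y_{t-1})+\eps_t,
\end{equation}
whose autoregressive polynomial is $(1-z)^2(1+z/2)$. Our results show that \eqref{intro} is transient if $\lambda^2<1/2$, null recurrent if $1/2\le\lambda^2\le3/2$, and ergodic if $\lambda^2>3/2$. In the last case the stationary solution satisfies
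\[
\Pr(|y_t|>\ell)\sim K\ell^{-\alpha}\quad\text{and}\quad\beta(n)\asymp n^{-\alpha},\qquad\alpha=\lambda^2-\tfrac32,
\]
where $\beta(n)$ are the $\beta$-mixing coefficients. A two-regime model with homoskedastic Gaussian errors can therefore be stationary with an infinite mean.

The general picture is the same. We allow any bounded nonlinear part that is governed by finitely many transition variables in levels and pushes the trend inward in the two outer regimes. The errors need a density that is locally bounded away from zero and a moment of some order above two. The model is then ergodic if $d=1$ and transient if $d\ge3$. For $d=2$ one explicit number $\kappa$ decides between transience, null recurrence, and ergodicity, boundary cases included. If the errors have enough moments, $\kappa$ also gives the exact tail index and mixing rate. For univariate models with $d=2$ we obtain a necessary and sufficient condition for the existence of each stationary moment. In contrast to the case of one unit root, the answer depends on the error variance, on the stable roots, and on the middle regimes.

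Previously, Chan, Petruccelli, Tong, and Woolford (1985) characterized ergodicity of first-order threshold models. Subgeometric rates for first-order autoregressions were obtained by Tuominen and Tweedie (1994), Fort and Moulines (2003), and Douc, Fort, Moulines, and Soulier (2004), and for higher-order models with one unit root by Meitz and Saikkonen (2022a,b). These papers also treat restoring terms that vanish or grow at infinity, which we do not. Cline and Pu (2001) showed that the errors can affect the stability of a threshold model. We know of no earlier classification for a repeated unit root. The closest phenomenon we know of is the one found by Hairer (2009) for a pair of oscillators in continuous time. This and other related work is discussed in Section 4.

Section 2 collects the Markov chain results we use. Section 3 presents the model and defines $\kappa$. The results are stated in Section 4 and illustrated in Section 5, and Section 6 concludes. Proofs are in the Appendix.

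As for notation, $L$ is the lag operator, $\Delta=1-L$, $\sgn(0)=1$, and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\sim b$ for $a/b\to1$.

\section{Markov chains, recurrence, and subgeometric ergodicity}

Let $X_t$ be a Markov chain on a Euclidean space with $n$-step transition probabilities $P^n(x,\cdot)$, and let $\tau_D=\min\{t\ge1:X_t\in D\}$. We use the terminology of Meyn and Tweedie (2009). We call an aperiodic Harris recurrent chain \emph{ergodic} if it has a stationary distribution $\pi$ and \emph{null recurrent} otherwise. A transient chain has no stationary distribution.

For $f\ge1$ and a signed measure $\lambda$, put $\|\lambda\|_f=\sup_{|f_0|\le f}|\lambda(f_0)|$, and write $\|\cdot\|_{TV}$ when $f\equiv1$. The chain is $(f,r)$-ergodic if $\pi(f)<\infty$ and $r(n)\|P^n(x,\cdot)-\pi\|_f\to0$ for $\pi$-almost all $x$. The $\beta$-mixing coefficients of the stationary chain are (Davydov, 1973)
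\[
\beta(n)=\tfrac12\int\|P^n(x,\cdot)-\pi\|_{TV}\,\pi(dx).
\]
Parts (i) and (ii) of the next theorem are from Meyn and Tweedie (2009, Chs 8--10). Parts (iii) and (iv) are from Tuominen and Tweedie (1994); for $u=0$ in (iii), see Meyn and Tweedie (2009, Ch 14).

\begin{thm}[known results]\label{known}
Suppose $X_t$ is Lebesgue irreducible and aperiodic, and that compact sets are small. Let $D$ be a compact set of positive Lebesgue measure.
\begin{enumerate}
\item[(i)] If $P_x(\tau_D=\infty)>0$ for all $x$ in a set of positive Lebesgue measure, the chain is transient, and $|X_t|\to\infty$ a.s.\ from every initial value.
\item[(ii)] Almost surely, a path that visits some compact set infinitely often visits $D$. If $P_x(\tau_D<\infty)=1$ for all $x$, the chain is Harris recurrent, and if also $\sup_{x\in D}E_x\tau_D<\infty$, it is ergodic. For an ergodic chain, the restriction of $\pi$ to $D$ is invariant for the transition $X_0\mapsto X_{\tau_D}$, and $\pi(f)=\int_D\pi(dx)E_x\sum_{0\le t<\tau_D}f(X_t)$ for $f\ge0$.
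\item[(iii)] If $r(t)=(1+t)^u$ with $u\ge0$ and $\sup_{x\in D}E_x\sum_{0\le t<\tau_D}r(t)f(X_t)<\infty$, the chain is $(f,r)$-ergodic.
\item[(iv)] Let $q>1$ and $\sup_{x\in D}E_x\tau_D^q<\infty$. If $\lambda$ and $\lambda'$ are initial distributions under which $\tau_D^q$ is integrable, then $\sum_nn^{q-1}\|\lambda P^n-\lambda'P^n\|_{TV}<\infty$.
\end{enumerate}
\end{thm}

\section{Model and assumptions}

Let the $k$-dimensional process $y_t$ be generated by
\begin{equation}\label{model}
y_t=\Phi_1y_{t-1}+\dots+\Phi_py_{t-p}+g(Y_{t-1})+\eps_t,\qquad Y_t=(y_t,\dots,y_{t-p+1})\in\R^{kp}.
\end{equation}
Put $\Phi(z)=I_k-\sum_j\Phi_jz^j$ and $w_t=g(Y_{t-1})+\eps_t$. The companion form is $Y_t=AY_{t-1}+(w_t,0,\dots,0)$. Our first assumption concerns the linear part.

\begin{assumption}
$\det\Phi(z)=(1-z)^d\varpi(z)$, where $d\ge1$ and all roots of $\varpi$ lie outside the unit circle, and $\Phi(1)$ has rank $k-1$.
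\end{assumption}

The rank condition says that there is a single stochastic trend, and it is automatic when $k=1$. Under Assumption 1 the eigenvalue one of $A$ has a single Jordan block. Choose a Jordan chain $\e_0,\dots,\e_{d-1}$, so that $A\e_0=\e_0$ and $A\e_j=\e_j+\e_{j-1}$. Here $\e_0=(e,\dots,e)$ with $\Phi(1)e=0$. Write $Y=\sum_jz_j\e_j+\xi$ with $\xi$ in the stable subspace of $A$. For some vectors $a_j\in\R^k$, some norm $\|\cdot\|$, and some $\varrho_0<1$,
\begin{equation}\label{jordan}
z_{j,t}=z_{j,t-1}+z_{j+1,t-1}+a_j^\top w_t\quad(0\le j<d),\qquad\|\xi_t\|\le\varrho_0\|\xi_{t-1}\|+C|w_t|,
\end{equation}
where $z_{d,t}=0$. Thus $z_0$ is the level of the trend, $z_1$ is its slope, and so on. We have $a_{d-1}\ne0$, because a suitable choice of $w_1,\dots,w_p$ takes $Y_p$ to any point.

\begin{assumption}
The function $g$ is measurable. There are $\theta_1,\dots,\theta_J\in\R^{kp}$ with $\theta_i^\top\e_0=1$, a function $G:\{-1,1\}^J\to\R^k$, and $\gamma>1/2$ such that
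\begin{equation}\label{regimes}
\bigl|g(Y)-G(\sgn\theta_1^\top Y,\dots,\sgn\theta_J^\top Y)\bigr|\le C\bigl(1+\min_i|\theta_i^\top Y|\bigr)^{-\gamma}.
\end{equation}
With $G_+=G(1,\dots,1)$ and $G_-=G(-1,\dots,-1)$, the numbers $r_+=-a_{d-1}^\top G_+$ and $r_-=a_{d-1}^\top G_-$ are positive.
\end{assumption}

The $\theta_i^\top Y$ are the transition variables. Up to scaling, $\theta_i^\top\e_0=1$ says only that each of them loads on the level of the trend. Condition \eqref{regimes} covers multi-regime threshold intercepts, logistic smooth transition intercepts, and neural networks with logistic units. When some transition variable is moderate, $g$ need only be bounded. Positivity of $r_\pm$ says that the two outer regimes push the trend inward. The intercepts of the middle regimes are unrestricted.

\begin{assumption}
The $\eps_t$ are IID and independent of $Y_0$. They have mean zero and a density that is bounded away from zero on compact sets, and $E|\eps_1|^{s_0}<\infty$ for some $s_0>2$.
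\end{assumption}

We call $\zeta_t=a_{d-1}^\top\eps_t$ the trend innovation and put $\sigma^2=E\zeta_1^2>0$ and $\bar r=r_++r_-$.

Now let $d=2$, and write $x=z_0$ and $v=z_1$. With $m_i=-\theta_i^\top\e_1$ we have $\theta_i^\top Y=x-m_iv+\theta_i^\top\xi$, so $m_i$ is the delay with which the $i$th transition variable follows the trend. Put $\Gamma(s)=(\sgn(s-m_1),\dots,\sgn(s-m_J))$ and define the effective delay
\begin{equation}\label{mbar}
\bar m=\frac1{2\bar r}\int_\R\Bigl\{a_1^\top\bigl[G(\Gamma(s))-G(-\Gamma(s))\bigr]+\bar r\sgn s\Bigr\}\,ds.
\end{equation}
The integrand is a step function with compact support, and $\bar m=m_1$ when $J=1$. Finally, define
\begin{equation}\label{kappa}
\kappa=\frac{r_+r_-}{\sigma^2}\Bigl(\frac{a_0^\top(G_--G_+)}{\bar r}-1-\bar m\Bigr),\qquad\alpha=3\kappa-\frac32.
\end{equation}
A simpler formula for univariate models is given in Section 5.

\section{Results}

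\subsection{Transience, null recurrence, and ergodicity}

\begin{thm}\label{class}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] If $d=1$, the chain $Y_t$ is ergodic.
\item[(ii)] If $d=2$, it is transient when $\kappa<1/6$, null recurrent when $1/6\le\kappa\le1/2$, and ergodic when $\kappa>1/2$.
\item[(iii)] If $d\ge3$, it is transient.
\end{enumerate}
In particular, a stationary distribution exists if and only if $d=1$, or $d=2$ and $\kappa>1/2$.
\end{thm}

The following informal description may help in reading the proof of (ii). Let $\nu(x)=-r_+$ for $x\ge0$ and $\nu(x)=r_-$ for $x<0$, and define the energy
\begin{equation}\label{energy}
H=1+\tfrac12v^2+U(x),\qquad U(x)=-x\nu(x)\ge0.
\end{equation}
Far from the origin the trend moves along parabolas and overshoots zero again and again, so that $H$ is nearly constant. The errors add energy at the rate $\sigma^2/2$. The process is in the middle regimes only for a fraction of order $H^{-1/2}$ of the time, but each passage through them changes $H$ by an amount of order $H^{1/2}$. The two effects are therefore comparable. After averaging, $H$ behaves like the diffusion with generator
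\begin{equation}\label{gen}
\Lg F(h)=\frac{\sigma^2}3\bigl(hF''(h)-\alpha F'(h)\bigr),\qquad\text{for which}\quad\Lg h^q=\frac{\sigma^2}3q(q-1-\alpha)h^{q-1}.
\end{equation}
This is a multiple of a squared Bessel process of dimension $3-6\kappa$. The main difficulty is specific to discrete time. The effect of a passage depends at leading order on how far the series jumps over the threshold, and we must show that the errors make this overshoot nearly uniform.

Hairer (2009) uses energy averaging to study two coupled oscillators, one of which receives noise but no friction. For a quartic potential he finds a critical noise level for the existence of a stationary law. Below that level he obtains polynomial tails and convergence rates up to an arbitrarily small loss in the exponent. The idea of reducing the problem to a Bessel-type energy is the same here. Once the reduction is made, we use test functions that go back to Lamperti (1960, 1963); see also Menshikov, Popov, and Wade (2017). We apply them at state-dependent times, as in Meyn and Tweedie (1994).

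Part (iii) is a stochastic counterpart of the result of Fuller (1969) and Sussmann and Yang (1991) that saturated linear feedback cannot globally stabilize a chain of three or more integrators. Its proof uses fluid limits (cf.\ Fort, Meyn, Moulines, and Priouret, 2008). In the control literature the feedback is usually designed to achieve stochastic stability (e.g., Stoorvogel, Weiland, and Saberi, 2004), whereas here it is given.

\subsection{Tails and rates of mixing}

We next describe the stationary process when $d=2$.

\begin{thm}\label{rates}
Let Assumptions 1--3 hold with $d=2$ and $\kappa>1/2$, so that $\alpha>0$.
\begin{enumerate}
\item[(i)] $\pi(|Y|>\ell)\ge c\ell^{-\alpha}$ and $\beta(n)\ge cn^{-\alpha}$ for all large $\ell$ and $n$.
\item[(ii)] Let $0<b<\alpha$ and $s_0\ge2b+2$. Then $\pi(|Y|^b)<\infty$ and $\sum_nn^{b-1}\beta(n)<\infty$. For each $u\in[0,b]$ the chain is $(f,r)$-ergodic with $f(Y)=1+|Y|^u$ and $r(n)=(1+n)^{b-u}$.
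\item[(iii)] Let $b>0$. If $\pi(|Y|^b)<\infty$ or $\sum_nn^{b-1}\beta(n)<\infty$, then $b<\alpha$ and $E|\zeta_1|^{2b+2}<\infty$.
\item[(iv)] Let $s_0>2\alpha+2$. Then $\beta(n)\asymp n^{-\alpha}$, and there is $K\in(0,\infty)$ such that, for every $u\in\R^k$ with $u^\top e=1$,
\[
P_\pi(\pm u^\top y_t>\ell)\sim K\,r_\pm^{-\alpha-1}\,\ell^{-\alpha}\qquad(\ell\to\infty).
\]
\end{enumerate}
\end{thm}

When $k=1$, $\zeta_t$ is a nonzero multiple of $\eps_t$, and parts (ii) and (iii) match.

\begin{cor}
If in addition $k=1$, the following are equivalent for every $b>0$: (a) $E_\pi|y_t|^b<\infty$; (b) $\sum_nn^{b-1}\beta(n)<\infty$; (c) $b<\alpha$ and $E|\eps_1|^{2b+2}<\infty$.
\end{cor}

For a logistic intercept and one unit root, Proposition 1 of Meitz and Saikkonen (2022a) gives a rate that improves with the moments of the errors and is geometric in the Gaussian case. By part (i), with two unit roots no moment condition gives a rate better than $n^{-\alpha}$. With Gaussian errors, for instance, the mixing coefficients are summable if and only if $\kappa>5/6$, and the variance is finite if and only if $\kappa>7/6$.

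Power tails are known for scalar chains with asymptotically zero drift (Denisov, Korshunov, and Wachtel, 2013). Lu and Zhu (2026) find them in a count model with one unit root, where the conditional variance grows with the level. In \eqref{model} the conditional variance is constant, and the energy is not a Markov chain. Submartingale methods for lower bounds are developed by Hairer (2009) and Bre\v sar and Mijatovi\'c (2024), and our Tauberian step is in the spirit of Goldie (1991).

\section{Illustrative examples}

\subsection{Example with an intercept of threshold or LSTAR type}

Consider the univariate model
\begin{equation}\label{add}
(1-L)^2\varpi(L)y_t=\omega_0-\sum_{i=1}^J\omega_i\psi_i\bigl(\vartheta_i(L)y_{t-1}\bigr)+\eps_t,
\end{equation}
where $\varpi(0)=1$ and the $\vartheta_i$ are polynomials with $\vartheta_i(1)=1$. The $\psi_i$ are bounded measurable functions with $\psi_i(u)=\sgn u+O(|u|^{-\gamma})$ for some $\gamma>1/2$.

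\begin{prop}\label{uni}
Suppose the roots of $\varpi$ lie outside the unit circle, $\omega=\sum_{i=1}^J\omega_i>|\omega_0|$, and Assumption 3 holds. Then \eqref{add} satisfies Assumptions 1 and 2 with $d=2$, and
\[
\kappa=\frac{\omega^2-\omega_0^2}{E\eps_1^2}\Bigl(\frac{\varpi'(1)}{\varpi(1)}-\frac1\omega\sum_{i=1}^J\omega_i\vartheta_i'(1)\Bigr).
\]
\end{prop}

The locations of the thresholds and the smoothness of the transitions do not enter. For model \eqref{intro} we get $\kappa=\lambda^2/3$. If the transition variable is proportional to $\varpi(L)y_{t-1}$, the analog of the choice in Meitz and Saikkonen (2022a), then $\kappa=0$ and the process is transient however large the intercepts are.

\subsection{Example with robust exponential smoothing}

Suppose $\Delta^2\mathsf x_t=\eps_t$ with $\eps_t$ IID $N(0,\sigma^2)$. Let $\mathsf x_t$ be forecast by Holt's method with clipped errors (cf.\ Cipra, 1992), using a fixed clipping level $K_1>0$:
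\[
y_t=\mathsf x_t-\mathsf l_{t-1}-\mathsf b_{t-1},\qquad\mathsf l_t=\mathsf l_{t-1}+\mathsf b_{t-1}+\lambda_1\psi(y_t),\qquad\mathsf b_t=\mathsf b_{t-1}+\lambda_2\psi(y_t).
\]
Here $\lambda_1,\lambda_2>0$ and $\psi(y)=\max(-K_1,\min(y,K_1))$. The forecast errors satisfy
\[
\Delta^2y_t=-(\lambda_1+\lambda_2)\psi(y_{t-1})+\lambda_1\psi(y_{t-2})+\eps_t,
\]
and Proposition \ref{uni} gives $\kappa=\lambda_1\lambda_2K_1^2/\sigma^2$. They thus have a stationary distribution if and only if $2\lambda_1\lambda_2K_1^2>\sigma^2$. Without clipping, $\lambda_1=\lambda_2=1$ gives $y_t=\eps_t$. Clipping at the customary level $K_1=1.345\sigma$ gives $\alpha\approx3.93$, so that the stationary forecast errors have an infinite fourth moment.

\subsection{Example of a bivariate model}

Let $\lambda_2>0$, let Assumption 3 hold, and consider
\[
x_t=x_{t-1}+v_{t-1}-\lambda_1\tanh(x_{t-1})+\eps_{1t},\qquad v_t=v_{t-1}-\lambda_2\tanh(x_{t-1})+\eps_{2t}.
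\]
This is already in the form \eqref{jordan}, with $r_\pm=\lambda_2$ and $\bar m=0$. Hence $\kappa=\lambda_2(\lambda_1-\lambda_2)/E\eps_{2t}^2$. Neither the variance of $\eps_{1t}$ nor its correlation with $\eps_{2t}$ affects the classification.

\section{Conclusions}

We have classified autoregressions with one stochastic trend of any order of integration and a bounded, inward-pointing intercept that switches with the level of the series. A double unit root is the critical case. There one number determines whether the model is stationary and, given enough error moments, its tail index and mixing rate. Our assumptions exclude several stochastic trends, seasonal unit roots, transition variables that do not load on the level of the trend, and regime-dependent autoregressive coefficients. These cases, and inference on $\kappa$, remain to be studied.

\section*{Appendix}

For $t\ge p$, the law of $Y_t$ given $Y_0$ has a density that is bounded away from zero when both arguments range over compact sets. Hence Theorem \ref{known} applies to $Y_t$. By \eqref{jordan} we can choose $M\ge1$ and $\varrho<1$ so that $E_Y\|\xi_1\|\le\varrho\|\xi\|$ outside $\Ss=\{\|\xi\|\le M\}$. The time $T_0=\min\{t\ge0:Y_t\in\Ss\}$ then satisfies
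\begin{equation}\label{hitS}
P_Y(T_0>t)\le\varrho^t\|\xi\|.
\end{equation}
We write $s=s_0$ and assume, as we may, that $\gamma<1$. Sections A.1--A.3 treat $d=2$ and Section A.4 treats $d\ne2$.

\subsection*{A.1\quad The energy over one block}

Put $R=(2H)^{1/2}$, $\nu_t=\nu(x_t)$, and $\tilde g_t=g(Y_t)-G_{\sgn x_t}$. Then $a_1^\top w_t=\nu_{t-1}+a_1^\top\tilde g_{t-1}+\zeta_t$. Call $t$ a \emph{crossing} in direction $\sgn x_t$ if $\sgn x_t\ne\sgn x_{t-1}$. Let $D_t=\bar r|x_t|$ at a crossing and $D_t=0$ otherwise. Since $\Delta U(x_t)=-\nu_{t-1}\Delta x_t+D_t$, equation \eqref{jordan} gives
\begin{equation}\label{dH}
\Delta H_t=v_{t-1}\zeta_t+\bigl(v_{t-1}a_1^\top\tilde g_{t-1}+D_t\bigr)+\bigl(\tfrac12(a_1^\top w_t)^2-\nu_{t-1}a_0^\top w_t\bigr).
\end{equation}
Denote the sums of the three terms over $1,\dots,t$ by $M_t$, $\Xi_t$, and $\Theta_t$. We have $|\Delta H_t|\lesssim R_{t-1}(1+|\eps_t|)+(1+|\eps_t|)^2$. Considering $1+|\eps_t|\le R_{t-1}$ and its complement separately gives
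\begin{equation}\label{lip}
|\Delta R_t|\lesssim1+|\eps_t|.
\end{equation}

Fix $\eta>0$, small enough in terms of $s$ and $\gamma$ for the finitely many comparisons of exponents below. Start the chain at $Y\in\Ss$; unsubscripted $H$ and $R$ refer to $Y$. Let $C_0=\Ss\cap\{H\le2\}$ and
\[
n=n(Y)=\lceil R^{1+\eta}\rceil,\quad\delta=R^{-5\eta},\quad T'=\min\{t\ge n:Y_t\in\Ss\},\quad T=\min(T',\tau_{C_0}).
\]
We call the path up to time $T$ a \emph{block}. Put $Z=\sum_{n<t\le T'}(1+|\eps_t|)$ and $\Lambda=R+\sum_{t=1}^T(1+|\eps_t|)$. By \eqref{jordan} and \eqref{lip},
\begin{equation}\label{crude}
T+\max_{t\le T}(R_t+\|\xi_t\|)\lesssim\Lambda.
\end{equation}
Let $R_*$ be a large constant. If $R<R_*$, let $\G$ be the empty event. Otherwise let $\G$ be the event
\[
\max_{t\le n}|\eps_1+\dots+\eps_t|\le\delta R,\quad\sum_{t=1}^n|\eps_t|^2\le\delta^2R^2,\quad\max_{t\le n}|M_t|\le\delta R^2,\quad Z\le\delta R.
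\]
The block is \emph{good} if $\G$ occurs and \emph{bad} otherwise. The estimates in this section are uniform in $Y\in\Ss$.

\begin{lemma}\label{bad}
For $0\le q\le s/2$ we have $E[\Lambda^{2q};\G^c]\lesssim nH^{q-1-2\eta}$. Moreover,
\[
E\Bigl[|M_n|+\sum_{t=1}^n\zeta_t^2;\G^c\Bigr]\lesssim nR^{-\eta},\qquad E\Bigl[M_n^2+\sum_{t=0}^{n-1}v_t^2;\G^c\Bigr]\lesssim nR^{2-\eta}.
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_s$ for the $L^s$ norm. As $E\|\xi_n\|\le C$, \eqref{hitS} gives $P(T'>n+t)\lesssim\varrho^t$. The event $\{T'\ge t\}$ is independent of $\eps_t$, so Minkowski's inequality gives $\|Z\|_s\le C$. Also $\|v_t\|_s\lesssim n$ for $t\le n$. By the inequalities of Burkholder and Minkowski, $\max_{t\le n}|\eps_1+\dots+\eps_t|$ and $(\sum_{t\le n}|\eps_t|^2)^{1/2}$ have $L^s$ norm $O(n^{1/2})$, while $\max_{t\le n}|M_t|$ and $(\sum_{t<n}v_t^2)^{1/2}$ have $L^s$ norm $O(n^{3/2})$. Markov's inequality yields
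\[
P(\G^c)\lesssim R^{-s(1/2-7\eta)}.
\]
Since $s>2$, the last two assertions follow from H\"older's inequality when $\eta$ is small.

Next, $\Lambda\le Cn+W$, where $W=|\sum_{t\le n}(|\eps_t|-E|\eps_t|)|+Z$ and $\|W\|_s\lesssim n^{1/2}$. Splitting according to whether $W\le n$,
\[
E[\Lambda^{2q};\G^c]\lesssim n^{2q}P(\G^c)+n^{2q-s}EW^s\lesssim R^{2q-s(1/2-8\eta)}.
\]
This is $O(nH^{q-1-2\eta})$ once $s(1/2-8\eta)\ge1+3\eta$.
\end{proof}

\begin{lemma}\label{good}
On $\G$ the following hold, with $p_\pm=r_\mp/\bar r$.
\begin{enumerate}
\item[(a)] $n\le T\le n+\delta R$, and $H_t=H+O(\delta R^2)$ and $\|\xi_t\|\lesssim\delta R$ for $t\le T$. In particular, $T\le2n$ and $H/2\le H_t\le2H$.
\item[(b)] For a constant $K_0>2+\max_i|m_i|$, the sum of $|\tilde g_t|$ over those $t<n$ with $|x_t|>K_0R$ is $O(1)$. Also $\sum_{t<n}|\tilde g_t|\lesssim n/R$ and $|\Xi_n|\lesssim n$.
\item[(c)] The number of crossings in either direction up to time $n$ is $\frac{nr_+r_-}{2\bar rR}(1+O(R^{-\eta}))$, and $\sum_{t<n}v_t^2=\frac13nR^2(1+O(R^{-\eta}))$.
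\item[(d)] Uniformly in $\ell\ge0$,
\[
\#\{t<T:\pm x_t>\ell\}=n\bigl[p_\pm(1-r_\pm\ell/H)_+^{1/2}+O(R^{-\eta})\bigr].
\]
This remains true if each $x_t$ is changed by $O(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\G$ we have $|\eps_t|\le\delta R$ for $t\le T'$. Hence $\|\xi_t\|\lesssim\delta R$, $\Delta v_t=O(\delta R)$, and $\Delta x_t=v_{t-1}+O(\delta R)$.

Let $t^*$ be the first time at which $|H_t-H|>H/4$, or $n$ if that is smaller. Before $t^*$ we have $|v_t|\le1.2R$, and $|v_t|\ge0.6R$ in the strip $\{U(x)\le H/4\}$. During a visit to the strip, $v_t$ therefore keeps its sign and $x_t$ moves monotonically in steps of length between $R/2$ and $2R$. On entry it moves inward. Thus every visit, except possibly the first and the last, traverses the strip, takes a time of order $R$, and contains exactly one crossing. There are $O(n/R)$ visits, and there are no crossings outside them.

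Choose $K_0$ so that $|\theta_i^\top Y_t-x_t|\le K_0R/2$ for $t<t^*$. If $|x_t|>K_0R$, then $|\tilde g_t|\lesssim|x_t|^{-\gamma}$ by \eqref{regimes}. The sum of these terms over $t<t^*$ is at most a constant times
\[
\frac nR\sum_{1\le j\le CR}(jR)^{-\gamma}+nR^{-2\gamma}\lesssim nR^{-2\gamma}\lesssim1.
\]
Each visit contains $O(1)$ times with $|x_t|\le K_0R$. So $\sum_{t<t^*}|\tilde g_t|\lesssim n/R$, and $|\Xi_t|\lesssim n$ for $t\le t^*$. Also $|\Theta_t|\lesssim n+\delta^2R^2$. By \eqref{dH}, $|H_t-H|\lesssim\delta R^2$ for $t\le t^*$, and hence $t^*=n$. By \eqref{lip} and $Z\le\delta R$, the bound extends to $t\le T'$. So $C_0$ is not visited and $T=T'$. This proves (a) and (b).

By (a), $|v_t|=R+O(\delta R)$ whenever $|x_t|\le\delta R^2$. After a crossing at time $t$ in direction $\vs$, and up to the next crossing or time $n$, we therefore have
\[
v_{t+j}=\vs(R-r_\vs j)+O(\delta R),\qquad x_{t+j}=\vs\bigl(Rj-\tfrac12r_\vs j^2\bigr)+O(\delta R^2).
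\]
Here the first relation forces $j=O(R)$, and the second follows by summation. At the next crossing $v=-\vs R+O(\delta R)$, so it comes after $2R/r_\vs+O(\delta R)$ steps. The incomplete pieces at the two ends of the block have length $O(R)$, since $v$ changes linearly there too, up to $O(\delta R)$. Summing over the complete parabolas gives (c) and (d), with errors of relative order $R/n+\delta^{1/2}\lesssim R^{-\eta}$.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{cross}
$E[\Xi_n;\G]=nr_+r_-(\frac12+\bar m)+O(nR^{-\eta})$.
\end{lemma}

\begin{proof}
We may assume $R\ge R_*$. For $\vs=\pm1$ define
\[
\phi_\vs(u)=\vs\bigl[a_1^\top G(\vs\Gamma(u))-\nu(\vs u)\bigr]+\bar ru\mathbf 1\{0\le u<1\},\qquad\Psi_\vs(u)=\sum_{i\in\mathbb Z}\phi_\vs(u+i).
\]
The function $\phi_\vs$ is bounded and piecewise linear, with breaks only at $0,1,m_1,\dots,m_J$. It vanishes for $|u|\ge K_0-1$. By \eqref{mbar},
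\begin{equation}\label{intPsi}
\int_0^1(\Psi_++\Psi_-)\,du=\bar r(2\bar m+1).
\end{equation}

\emph{Step 1: Predicting the overshoot.} Let $l=\lceil R^{2/3+\eta}\rceil$. Let $\tau_1<\tau_2<\cdots$ be the times $t\ge1$ at which $|x_{t-1}|>lR\ge|x_t|$, and put $\vs_j=-\sgn x_{\tau_j}$. On $\G$, at most $j^*=\lceil Cn/R\rceil$ of these times are $\le n$. With $O(1)$ exceptions at the ends of the block, they satisfy $\tau_j+2l\le n$ and correspond one-to-one to the crossings, $\vs_j$ being the direction.

Fix $j$ and drop it from the notation. Let $u_*$ be the smallest positive root of
\[
\wp(u)=x_\tau+uv_\tau+\tfrac12\nu_\tau u^2,
\]
with $u_*=0$ if there is none. It is measurable with respect to the past $\mathcal F_\tau$. Put
\[
S_i=\zeta_{\tau+1}+\dots+\zeta_{\tau+i},\qquad I_i=S_0+\dots+S_{i-1},\qquad X=\vs I_l/R-u_*.
\]
Suppose that $\G$ occurs, $\tau+2l\le n$, and
\begin{equation}\label{fine}
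\max_{i\le2l}|S_i|\le l^{1/2}R^\eta.
\end{equation}
We claim that
\begin{equation}\label{window}
\vs x_{\tau+i}/R=i+X+O(R^{-2\eta})\qquad\text{for }|i-u_*|\le R^{3\eta}.
\end{equation}
Indeed, $x_\tau=-\vs lR+O(R)$ and $\wp'=\vs R+O(\delta R)$ on $[0,2l]$, so $u_*=l+O(\delta l)$. For $i\le2l$, up to and including the first crossing after $\tau$, \eqref{jordan} and Lemma \ref{good}(b) give
\begin{equation}\label{free}
x_{\tau+i}=\wp(i)+I_i+O(\delta R).
\end{equation}
By \eqref{fine}, $|I_i|\lesssim R^{1+5\eta/2}$, so no crossing occurs at an index $i\le u_*-R^{3\eta}$. In the window in \eqref{window}, changes of $\nu_t$ thus add only $O(R^{6\eta})$ to $x_{\tau+i}$, and \eqref{free} still holds. In this window
\[
\wp(i)=\vs R(i-u_*)+O(\delta R^{1+3\eta}),\qquad|I_i-I_l|\lesssim\delta l^{3/2}R^\eta\lesssim R^{1-2\eta},
\]
which proves \eqref{window}.

Since $|X+u_*|\lesssim R^{5\eta/2}$, the window contains all times of this traversal with $|x_t|\le K_0R$. In the window $v_{\tau+i}=\vs R+O(\delta R)$, and so $\theta_h^\top Y_{\tau+i}=\vs R(i+X-m_h+O(R^{-2\eta}))$ for each $h$. Suppose in addition that
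\begin{equation}\label{away}
\operatorname{dist}\bigl(X,\{0,m_1,\dots,m_J\}+\mathbb Z\bigr)>R^{-\eta}.
\end{equation}
Then the signs of $x_{\tau+i}$ and of the transition variables are $\vs\sgn(i+X)$ and $\vs\Gamma(i+X)$, and all $|\theta_h^\top Y_{\tau+i}|\ge R^{1-\eta}/2$. By \eqref{regimes}, the sum of $v_ta_1^\top\tilde g_t+D_t$ over the $O(1)$ times of this traversal with $|x_t|\le K_0R$ equals
\begin{equation}\label{onecross}
R\Psi_\vs(X)+O(R^{1-\eta}).
\end{equation}
If \eqref{fine} or \eqref{away} fails, this sum is still $O(R)$ on $\G$.

\emph{Step 2: The overshoot is nearly uniform.} Condition on $\mathcal F_\tau$, on the event $\tau\le n$, without restricting to $\G$. By Kolmogorov's inequality, \eqref{fine} fails with probability $O(R^{-2\eta})$. We have $I_l=\sum_{i=1}^{l-1}(l-i)\zeta_{\tau+i}$, and the characteristic function of $\zeta_1$ has modulus at most $\exp(-cu^2)$ for $u$ near zero. For integers $1\le h\le R^{1/4}$ we have $hl/R=o(1)$. The Fourier coefficients $\hat c_h$ of $X$ modulo one therefore satisfy
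\[
|\hat c_h|\le\exp(-cl^3/R^2)\le\exp(-cR^{3\eta}).
\]
The Erd\H os--Tur\'an inequality (Kuipers and Niederreiter, 1974, Ch 2) states that, for every $h_1\ge1$, the probability of any arc differs from its length by at most $C(1/h_1+\sum_{h\le h_1}|\hat c_h|/h)$. Here this is $O(R^{-1/4})$. So \eqref{away} fails with probability $O(R^{-\eta})$. As $\Psi_\vs$ has bounded variation on $[0,1]$, we also get
\begin{equation}\label{unif}
E[\Psi_\vs(X)\mid\mathcal F_\tau]=\int_0^1\Psi_\vs\,du+O(R^{-1/4}).
\end{equation}

\emph{Step 3: Summation.} On $\G$, the ends of the block and the times with $|x_t|>K_0R$ contribute $O(R)=O(nR^{-\eta})$ to $\Xi_n$. By \eqref{onecross} and Step 2,
\[
E[\Xi_n;\G]=R\sum_{j\le j^*}E[\Psi_{\vs_j}(X_j);\tau_j\le n,\G]+O(nR^{-\eta}).
\]
Remove $\G$ on the right, apply \eqref{unif}, and insert $\G$ again. This costs $O(nP(\G^c)+nR^{-1/4})$. Lemma \ref{good}(c) and \eqref{intPsi} now give the result.
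\end{proof}

Let $Q$ be the transition kernel $Y\mapsto Y_T$ on $\Ss$. For a function $F$ of the energy we write $QF=E_YF(H_T)$.

\begin{lemma}\label{drift}
Let $q\in\R$, and let $F:[1,\infty)\to\mathbb C$ be a $C^3$ function with $|F^{(i)}(h)|\le Bh^{q-i}$ for $i=0,1,2,3$. Then
\[
E[F(H_T);\G]=F(H)+n\bigl\{\Lg F(H)+O(BH^{q-1-\eta/2})\bigr\}.
\]
If $-\eta\le q\le s/2$, the same expansion holds for $QF$. The constants are locally uniform in $q$.
\end{lemma}

\begin{proof}
On $\G$ the sequence $\nu_t$ has $O(n/R)$ runs, so $\sum_{t\le n}\nu_{t-1}\eps_t=O(\delta n)$. Also $\sum_{t\le n}|\tilde g_{t-1}|(1+|\eps_t|)=O(\delta n)$. By Lemma \ref{good}(d) with $\ell=0$,
\[
\Theta_n=\frac12\sum_{t=1}^n\zeta_t^2+nr_+r_-\Bigl(\frac12-\frac{a_0^\top(G_--G_+)}{\bar r}\Bigr)+O(nR^{-\eta})\qquad\text{on }\G.
\]
Further, $EM_n=0$ and $E[|H_T-H_n|;\G]\lesssim R\,EZ\lesssim nR^{-\eta}$. Lemmas \ref{bad} and \ref{cross} and definition \eqref{kappa} give
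\[
E[H_T-H;\G]=n\sigma^2(\tfrac12-\kappa)+O(nR^{-\eta}).
\]
Since $EM_n^2=\sigma^2E\sum_{t<n}v_t^2$, Lemmas \ref{bad} and \ref{good}(c) give $E[M_n^2;\G]=\frac23n\sigma^2H+O(nR^{2-\eta})$. On $\G$, both $M_n$ and $H_T-H-M_n$ are $O(\delta R^2)$, and $E[|H_T-H-M_n|;\G]\lesssim n$. Hence
\[
E[(H_T-H)^2;\G]=\tfrac23n\sigma^2H+O(nR^{2-\eta}),\qquad E[|H_T-H|^3;\G]\lesssim\delta nH^2.
\]
As $\frac12-\kappa=-\alpha/3$ and $P(\G^c)\lesssim nH^{-1-2\eta}$, Taylor's formula proves the first assertion. For the second, bound $E[|F(H_T)|;\G^c]$ by \eqref{crude} and Lemma \ref{bad} if $q\ge0$, and by $BP(\G^c)$ if $q<0$.
\end{proof}

\subsection*{A.2\quad Proof of Theorem \ref{class}(ii)}

Starting at time $T_0$, cut the path into successive blocks with endpoints $T_0<T_1<\cdots$. The sampled chain $Y_{T_j}$ has kernel $Q$. By construction, every visit to $C_0$ occurs at one of the $T_j$. Below, $h_0$ is a large constant and $C_1=\Ss\cap\{H\le h_0\}$, a compact set. Note that $\kappa=1/6$ and $\kappa=1/2$ correspond to $\alpha=-1$ and $\alpha=0$.

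\medskip\noindent\textbf{Step 1: Transience for $\alpha<-1$.}
Take $F(h)=h^{-q}$ with $0<q<\min(\eta,-1-\alpha)$. By \eqref{gen} and Lemma \ref{drift}, $QF\le F$ outside $C_1$. From $Y\in\Ss$ with $H>2h_0$, the sampled chain thus reaches $C_1$ with probability at most $2^{-q}$. If it does not, $Y_t$ never visits $C_0$. Theorem \ref{known}(i) applies.

\medskip\noindent\textbf{Step 2: Recurrence for $\alpha\ge-1$.}
For $F(h)=(1+\ln h)^{1/2}$ we have $\Lg F(h)\le-ch^{-1}(1+\ln h)^{-3/2}$. Lemma \ref{drift} with $q=\eta/4$ gives $QF\le F$ outside $C_1$. By supermartingale convergence, the sampled chain a.s.\ either reaches $C_1$ or stays bounded. By Theorem \ref{known}(ii), $Y_t$ reaches $C_1$ in both cases, and it is Harris recurrent.

\medskip\noindent\textbf{Step 3: Ergodicity for $\alpha>0$.}
Put $N=H+\|\xi\|$, so that $|Y|\lesssim N$. Ergodicity follows from the case $q=1$ of the next lemma.

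\begin{lemma}\label{return}
Let $1\le q<1+\alpha$ and $2q\le s$. If $h_0$ is large and $\tau=\tau_{C_1}$, then for all $Y\in\R^{kp}$,
\[
E_Y\sum_{0\le t<\tau}N_t^{u-1}\lesssim N^u\quad(1\le u\le q),\qquad E_Y\tau^u\lesssim N^u\quad(0\le u\le q).
\]
\end{lemma}

\begin{proof}
Let $1\le u\le q$. Lemma \ref{drift} gives $QH^u\le H^u-cnH^{u-1}+C\mathbf 1_{C_1}$ on $\Ss$. By Lemma \ref{good}(a), \eqref{crude}, and Lemma \ref{bad}, $E_Y\sum_{t<T}N_t^{u-1}\lesssim nH^{u-1}$. Summing over the blocks until the sampled chain returns to $C_1$ proves the first bound for $Y\in\Ss$.

For $Y\notin\Ss$ put $W=\sum_{t=1}^{T_0}(1+|\eps_t|)$. By \eqref{hitS} and Minkowski's inequality, $\|W\|_s\lesssim\ln(2+\|\xi\|)\lesssim N^{1/2}$. Also $T_0\le W$, and $N_t\lesssim N+W^2$ for $t\le T_0$. The strong Markov property at $T_0$ extends the first bound to such $Y$.

The second bound follows for $u\le1$ by Jensen's inequality. For $u>1$ use induction on $\lceil u\rceil$ and
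\[
E_Y\tau^u\le uE_Y\sum_{0\le t<\tau}(\tau-t)^{u-1}=uE_Y\sum_{0\le t<\tau}E_{Y_t}\tau^{u-1}.\qedhere
\]
\end{proof}

\noindent\textbf{Step 4: No stationary distribution for $-1\le\alpha\le0$.}
Suppose that $\alpha\ge-1$ and that a stationary distribution $\pi$ exists. Define a finite measure on $\Ss$ by
\[
\hat\pi(\cdot)=\int_{C_0}\pi(dY)\,E_Y\sum_{j:\,T_j<\tau_{C_0}}\mathbf 1\{Y_{T_j}\in\cdot\}.
\]
Since $\tau_{C_0}$ is one of the $T_j$, Theorem \ref{known}(ii) shows that
\begin{equation}\label{kac}
\hat\pi Q=\hat\pi,\qquad\pi(f)=\int\hat\pi(dY)\,E_Y\sum_{0\le t<T}f(Y_t)\quad(f\ge0).
\end{equation}
As $n\lesssim E_YT$, the measure $\mu(dY)=n(Y)\hat\pi(dY)$ is finite.

For $Y\in C_0$, $n$ is bounded, and \eqref{hitS} gives $E_Y[T\mid\eps_1]\lesssim\ln(2+|\eps_1|)$. Also $R_1\ge|\zeta_1|-C$. By \eqref{lip} and Wald's identity,
\begin{equation}\label{jump}
E_Y[R_T\mid\eps_1]\ge|\zeta_1|-C\ln(2+|\eps_1|)\qquad(Y\in C_0).
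\end{equation}
Since $\eps_1$ has full support and $\hat\pi(C_0)>0$, it follows that $\hat\pi(H>h)>0$ for every $h$.

\begin{lemma}\label{lower}
With $q=\max(1,1+\alpha)$, we have $\mu(H>h)\ge ch^{1-q}$ for all large $h$.
\end{lemma}

\begin{proof}
The function $F_0(u)=u^q-u^{q-\eta/4}$ is nonnegative and increasing on $[1,\infty)$. By \eqref{gen}, $\Lg F_0(u)\ge cu^{q-1-\eta/4}$ for large $u$. Put $F_1=F_0-F_0(h_0)$. For large $h_0$, the first part of Lemma \ref{drift}, applied to $F_0$, gives
\[
E[F_1(H_T);\G]\ge F_1(H)+cnH^{q-1-\eta/4}\qquad(H>h_0).
\]
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,2]$, and $\chi=0$ on $[3,\infty)$. For $h>2h_0$ put $F(u)=F_1(u)_+\chi(u/h)$. This function is bounded and nonnegative, so $QF\ge E[F(H_T);\G]$. Recall that $H/2\le H_T\le2H$ on $\G$.

If $H\le h_0$ or $H\ge3h$, then $F(H)=0$ and $QF-F\ge0$. If $h_0<H\le h$, then $QF-F\ge cnH^{q-1-\eta/4}$. If $h<H<3h$, the first part of Lemma \ref{drift}, applied to $F_1\chi(\cdot/h)$, gives $QF-F\ge-Cnh^{q-1}$ with $C$ independent of $h$. Since $\hat\pi(QF-F)=0$,
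\[
Ch^{q-1}\mu(H>h)\ge c\int_{h_0<H\le h}H^{q-1-\eta/4}\,d\mu.
\]
The right side is nondecreasing in $h$ and eventually positive.
\end{proof}

If $\alpha\le0$, then $q=1$ and Lemma \ref{lower} contradicts the finiteness of $\mu$. This completes the proof of Theorem \ref{class}(ii).\qed

\subsection*{A.3\quad Proof of Theorem \ref{rates}}

\noindent\textbf{Part (i).} By Lemma \ref{lower}, $\mu(H>h)\ge ch^{-\alpha}$. It thus suffices to show that, for some constant $K_2$ and all large $\ell$ and $t$,
\begin{equation}\label{compare}
\pi(|Y|>\ell)\ge c\mu(H>K_2\ell),\qquad\beta(t)\ge\tfrac14\mu(H>K_2t).
\end{equation}
The first inequality follows from \eqref{kac}, Lemma \ref{good}(d), and $P(\G)\to1$ as $H\to\infty$.

For the second, start at $Y\in\Ss$ with $H>K_2t$. Run blocks until one is bad, or ends with energy outside $(H/2,2H)$, or ends after time $n+t$, where $n=n(Y)$. All these blocks but the last are good, so their values $n(Y_{T_j})$ sum to at most $t+Cn$. Let $\chi_1$ be smooth, with $0\le\chi_1\le1$, $\chi_1(1)=0$, and $\chi_1=1$ outside $(1/2,2)$. For each block, the conditional probability of being bad and the expected increment of $\chi_1(\cdot/H)$ are $O(n(Y_{T_j})/H)$, by Lemmas \ref{bad} and \ref{drift} with $q=0$. By optional stopping, the probability of stopping for one of the first two reasons is $O((t+n)/H)$. This is at most $1/2$ when $K_2$ and $t$ are large. Hence, with probability at least $1/2$, we have $T\ge n$ and $H_i\ge H/4$ for all $i\le n+t$.

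Let $B=\{H\ge K_2t/4\}$. For large $t$, $\pi(B)\le1/4$. By \eqref{kac},
\begin{align*}
\beta(t)&\ge\int[P^t(Y,B)-\pi(B)]_+\,\pi(dY)\\
&\ge\int_{H>K_2t}\hat\pi(dY)\sum_{0\le i<n}\bigl[P_Y(i<T,\,Y_{i+t}\in B)-\tfrac14\bigr]\ge\tfrac14\mu(H>K_2t).
\end{align*}

\noindent\textbf{Part (ii).} Apply Lemma \ref{return} with $q=b+1$. Theorem \ref{known}(ii) gives $\pi(N^b)<\infty$, and hence $E_\pi\tau^b<\infty$. Since $(1+t)^{b-u}N^u\le(1+t)^b+N^b$, Theorem \ref{known}(iii) gives $(f,r)$-ergodicity.

Now let $q>1$ be any exponent allowed in Lemma \ref{return}. Fix $Y_*\in C_1$ and put $\lambda_t=P^t(Y_*,\cdot)$. The distances in Theorem \ref{known}(iv) are nonincreasing in time, so they are $O(t^{-q})$. Apply the uniform boundedness principle to the maps $\lambda\mapsto t^q(\lambda P^t-\lambda(C_1)\lambda_t)$ on the finite signed measures on $C_1$. Apply Theorem \ref{known}(iv) also to $\lambda_0$ and $\lambda_1$. This gives
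\[
\sup_{Y\in C_1}\|P^t(Y,\cdot)-\lambda_t\|_{TV}+\|\lambda_{t+1}-\lambda_t\|_{TV}\lesssim t^{-q}.
\]
Thus $\|P^{t-j}(Y,\cdot)-\lambda_t\|_{TV}\lesssim jt^{-q}$ for $Y\in C_1$ and $1\le j\le t/2$. Since $\pi P^t=\pi$, we have $\beta(t)\le\int\|P^t(Y,\cdot)-\lambda_t\|_{TV}\,\pi(dY)$. Conditioning on $\tau$ gives
\begin{equation}\label{upper}
\beta(t)\lesssim P_\pi(\tau>t/2)+t^{-q}E_\pi\min(\tau,t).
\end{equation}
With $q=b+1$ we get $\sum_tt^{b-1}\beta(t)\lesssim E_\pi\tau^b+E_\pi(1+\ln\tau)<\infty$.

\medskip\noindent\textbf{Part (iii).} By \eqref{compare}, either hypothesis gives $\mu(H^b)<\infty$. So $b<\alpha$ by Lemma \ref{lower}. For complex $z$ with $\operatorname{Re}z>0$, the functions
\[
F_{j,z}(h)=\bigl(h/(1+h/j)\bigr)^z,\qquad j=1,2,\dots,
\]
are bounded. They satisfy the hypothesis of Lemma \ref{drift} with $q=\operatorname{Re}z$ and $B$ independent of $j$. Take $z=b+1$. The first part of that lemma gives $QF_{j,z}-F_{j,z}\ge-CnH^b$ on $\Ss$. As $\hat\pi(QF_{j,z}-F_{j,z})=0$, we obtain $\sup_j\int_{C_0}QF_{j,z}\,d\hat\pi<\infty$. By monotone convergence, $E_YR_T^{2b+2}<\infty$ for some $Y\in C_0$. Since $\ln(2+|\eps_1|)$ has all moments, \eqref{jump} and Jensen's inequality give $E|\zeta_1|^{2b+2}<\infty$.

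\medskip\noindent\textbf{Part (iv).} By the proof of (ii), \eqref{kac}, and Lemma \ref{good}(a), $\mu(H^b)<\infty$ for every $b<\alpha$. Define
\[
\Upsilon(z)=\int\Bigl(QH^z-H^z-n\frac{\sigma^2}3z(z-1-\alpha)H^{z-1}\Bigr)d\hat\pi.
\]
For $0<\operatorname{Re}z<s/2$ the integrand is analytic in $z$, and by Lemma \ref{drift} it is $O(nH^{\operatorname{Re}z-1-\eta/2})$ locally uniformly in $z$. So $\Upsilon$ is analytic for $0<\operatorname{Re}z<\min(s/2,1+\alpha+\eta/2)$. This strip contains the line $\operatorname{Re}z=1+\alpha$.

If $0<\operatorname{Re}z<1+\alpha$, then $|QF_{j,z}-F_{j,z}|\lesssim nH^{\operatorname{Re}z-1}$, which is $\hat\pi$-integrable. Dominated convergence gives $\hat\pi(QH^z-H^z)=0$, that is,
\[
\mu(H^{z-1})=\frac{3\Upsilon(z)}{\sigma^2z(1+\alpha-z)}.
\]
Put $\mathcal A(h)=\int_{H\le h}H^{\alpha+1}d\mu$. Its transform $\int h^{-w}d\mathcal A(h)=\mu(H^{\alpha+1-w})$ converges for $\operatorname{Re}w>1$. After subtracting $K_3/(w-1)$ for some $K_3\ge0$, it extends continuously to $\operatorname{Re}w\ge1$. For a nondecreasing function with these properties, the Wiener--Ikehara theorem (Korevaar, 2004, Ch III) states that $\mathcal A(h)/h\to K_3$. Integration by parts gives
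\begin{equation}\label{mutail}
h^\alpha\mu(H>h)\to K_3/\alpha,
\end{equation}
and $K_3>0$ by Lemma \ref{lower}.

Now use \eqref{kac} to compute $P_\pi(\pm u^\top y_t>\ell)$. By \eqref{crude} and Lemma \ref{bad}, bad blocks contribute at most
\[
\int E_Y[\Lambda;\,C\Lambda^2>\ell,\,\G^c]\,d\hat\pi\lesssim\ell^{-\alpha-1/2}\int E_Y[\Lambda^{2\alpha+2};\G^c]\,d\hat\pi\lesssim\ell^{-\alpha-1/2}\mu(H^{\alpha-2\eta}).
\]
In a good block $u^\top y_t=x_t+O(R)$, and the block contributes only if $H\ge c\ell$. By Lemma \ref{good}(d) and \eqref{mutail},
\begin{align*}
P_\pi(\pm u^\top y_t>\ell)&=p_\pm\int(1-r_\pm\ell/H)_+^{1/2}\,d\mu+o(\ell^{-\alpha})\\
&\sim K_3p_\pm(r_\pm\ell)^{-\alpha}\int_1^\infty(1-1/h)^{1/2}h^{-\alpha-1}\,dh.
\end{align*}
Since $p_\pm=r_+r_-/(\bar rr_\pm)$, this is the stated tail.

The same decomposition gives $\pi(N>\ell)\lesssim\ell^{-\alpha}$. Choose $q$ with $\max(1,\alpha)<q<1+\alpha$. By Lemma \ref{return}, $P_\pi(\tau>t)\lesssim\pi(\min\{1,(N/t)^q\})\lesssim t^{-\alpha}$. Both terms in \eqref{upper} are then $O(t^{-\alpha})$. Together with (i), this gives $\beta(t)\asymp t^{-\alpha}$.\qed

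\subsection*{A.4\quad Proofs of Theorem \ref{class}(i) and (iii) and of Proposition \ref{uni}}

\begin{proof}[Proof of Theorem \ref{class}(i)]
The expected increment of $|z_0|$ is bounded above. By \eqref{regimes}, it is at most $-\frac12\min(r_+,r_-)$ when $|z_0|\ge K_4(1+\|\xi\|)$ and $K_4$ is large. The expected increment of $\|\xi\|$ is at most $C-(1-\varrho_0)\|\xi\|$. For small $c_0>0$, the function $|z_0|+c_0\|\xi\|$ therefore has expected increment bounded above everywhere, and at most $-c$ outside a compact set. The return time to that set has finite mean from every point, bounded on the set itself, and Theorem \ref{known}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}(iii)]
Give $z_j$ the weight $d-j$ and put $\langle z\rangle=\max_j|z_j|^{1/(d-j)}$. Homogeneity refers to these weights.

\emph{Step 1: Limiting paths.} Let $\mathcal X$ be the set of functions $x\in C^{d-1}[0,1]$ with the following properties. The derivative $x^{(d-1)}$ is Lipschitz with constant $\sup|a_{d-1}^\top g|$; $x^{(d)}=\nu(x)$ a.e.\ on $\{x\ne0\}$; and $z=(x,x',\dots,x^{(d-1)})$ satisfies $\langle z(0)\rangle=1$. This set is compact in $C^{d-1}[0,1]$ and does not contain zero. Hence $\int_0^1U(x)\,du\ge c_1>0$ on $\mathcal X$. Since $x'=0$ a.e.\ on $\{x=0\}$, we have $xx^{(d)}=-U(x)$ and $x'x^{(d)}=-(U(x))'$ a.e.

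We construct a continuous function $W(z)$, homogeneous of degree $d+1$ and positive somewhere, such that for $x\in\mathcal X$ with $W(z(0))\ge0$,
\begin{equation}\label{chetaev}
W(z(1))\ge W(z(0))+c_1/2\qquad\text{and}\qquad z(u)\ne0\ \text{ for }0\le u\le1.
\end{equation}
Let $l=\lfloor d/2\rfloor$ and $V_j=\sum_{i=j}^{l-1}(-1)^{i-j}z_iz_{d-1-i}$ for $0\le j<l$. Along a path, telescoping gives
\[
V_j'=x^{(j)}x^{(d-j)}+(-1)^{l-1-j}x^{(l)}x^{(d-l)}.
\]
If $d$ is odd, take $W=-V_0-(-1)^lz_l^2/2$, so that $W'=U(x)$. If $d=2l$ with $l$ even, take $W=-V_0$, so that $W'=U(x)+z_l^2$. In both cases $W=1$ when $z_0=1$, $z_{d-1}=-1$, and the other coordinates vanish.

If $d=2l$ with $l\ge3$ odd, put
\[
\mathcal E=\sum_{j=1}^{l-1}(-1)^{j-1}z_jz_{d-j}+\tfrac12z_l^2+U(z_0),\qquad W=\sum_{j=1}^{l-1}(-1)^jV_j-K_5|\mathcal E|^{(d+1)/d}.
\]
Then $\mathcal E'=0$ and $W'=U(x)+(l-\frac12)z_l^2-\mathcal E$. Choose $K_5$ so large that $W\ge0$ and $\langle z\rangle=1$ imply $|\mathcal E|\le c_1/2$. When $z_1=1$, $z_{d-2}=-1$, and the other coordinates vanish, $\mathcal E=0$ and $W=1$.

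In all three cases, integration gives the first part of \eqref{chetaev}. If $z(u)=0$ for some $u>0$, then $\mathcal E=0$ in the third case. So in all cases $0=W(z(u))\ge\int_0^uU(x)>0$, a contradiction. This proves \eqref{chetaev}. By compactness, $\langle z(u)\rangle\ge c_2>0$ along all these paths.

\emph{Step 2: One stage of the chain.} Write $\mathbf z_t=(z_{0,t},\dots,z_{d-1,t})$. Suppose that $R=\langle\mathbf z_0\rangle$ is large, $W(\mathbf z_0)\ge0$, and $\|\xi_0\|\le R^2$. Let $n=\lfloor R\rfloor$. By Kolmogorov's inequality, the event $\max_{t\le n}|\eps_1+\dots+\eps_t|\le R^{3/4}$ has probability $1-O(R^{-1/2})$. We claim that on this event
\begin{equation}\label{stage}
W(\mathbf z_n)\ge W(\mathbf z_0)+\tfrac14c_1R^{d+1},\qquad\min_{t\le n}\langle\mathbf z_t\rangle\ge\tfrac12c_2R,\qquad\|\xi_n\|\le\langle\mathbf z_n\rangle^2.
\end{equation}
Consider any sequence of such paths with $R\to\infty$. By \eqref{jordan} and the Arzel\`a--Ascoli theorem, the functions $u\mapsto R^{j-d}z_{j,\lfloor un\rfloor}$ converge uniformly along a subsequence to the derivatives $x^{(j)}$ of a function $x$, with $x^{(d-1)}$ Lipschitz as in the definition of $\mathcal X$. We have $\theta_i^\top Y_t=z_{0,t}+O(R^{d-1})$. So \eqref{regimes} gives $x^{(d)}=\nu(x)$ where $x\ne0$. Hence $x\in\mathcal X$ and $W(z(0))\ge0$, and Step 1 proves the first two inequalities for large $R$. The third follows from the second and $\|\xi_n\|\le\varrho_0^nR^2+CR^{3/4}$.

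\emph{Step 3: Iteration.} Start in the nonempty open set where $W>w_0$ and $\|\xi\|<\langle z\rangle^2$, with $w_0$ large, and repeat Step 2. Since $W\lesssim\langle z\rangle^{d+1}$, each successful stage multiplies $W$ by at least $1+c$. The scales $R$ of successive stages are thus bounded below by a geometrically growing sequence starting at $cw_0^{1/(d+1)}$. For large $w_0$, all stages succeed with probability at least $1/2$. By \eqref{stage}, the chain then never enters the unit ball. Theorem \ref{known}(i) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{uni}]
Take $p$ large enough to include all lags in \eqref{add}, and put $\e_0=(1,\dots,1)$ and $\e_1=-(0,1,\dots,p-1)$. Let $\theta_i$ be the coefficient vector of $\vartheta_i$. Then $\theta_i^\top\e_0=1$ and $m_i=\vartheta_i'(1)$, and \eqref{regimes} holds with $G(s_1,\dots,s_J)=\omega_0-\sum_i\omega_is_i$. By \eqref{jordan}, the coefficient of $z^j$ in $1/((1-z)^2\varpi(z))$ is $a_0+a_1j+o(1)$. Partial fractions give $a_1=1/\varpi(1)>0$ and $a_0/a_1=1+\varpi'(1)/\varpi(1)$. Hence $r_\pm=a_1(\omega\mp\omega_0)>0$ and $\sigma^2=a_1^2E\eps_1^2$. Since $\int(\sgn s-\sgn(s-m))\,ds=2m$, formula \eqref{mbar} gives $\bar m=\sum_i\omega_im_i/\omega$. Substitution in \eqref{kappa} completes the proof.
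\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bre\v sar, M. and A. Mijatovi\'c (2024). Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826.

Chan, K. S., J. D. Petruccelli, H. Tong, and S. W. Woolford (1985). A multiple-threshold AR(1) model. \emph{Journal of Applied Probability} 22, 267--279.

Cipra, T. (1992). Robust exponential smoothing. \emph{Journal of Forecasting} 11, 57--69.

Cline, D. B. H. and H. H. Pu (2001). Stability of nonlinear time series: what does noise have to do with it? \emph{IMS Lecture Notes--Monograph Series} 37, 151--170.

Davydov, Y. A. (1973). Mixing conditions for Markov chains. \emph{Theory of Probability and Its Applications} 18, 312--328.

Denisov, D., D. Korshunov, and V. Wachtel (2013). Potential analysis for positive recurrent Markov chains with asymptotically zero drift: power-type asymptotics. \emph{Stochastic Processes and their Applications} 123, 3027--3051.

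Douc, R., G. Fort, E. Moulines, and P. Soulier (2004). Practical drift conditions for subgeometric rates of convergence. \emph{Annals of Applied Probability} 14, 1353--1377.

Fort, G., S. Meyn, E. Moulines, and P. Priouret (2008). The ODE method for stability of skip-free Markov chains with applications to MCMC. \emph{Annals of Applied Probability} 18, 664--707.

Fort, G. and E. Moulines (2003). Polynomial ergodicity of Markov transition kernels. \emph{Stochastic Processes and their Applications} 103, 57--99.

Fuller, A. T. (1969). In-the-large stability of relay and saturating control systems with linear controllers. \emph{International Journal of Control} 10, 457--480.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} 1, 126--166.

Hairer, M. (2009). How hot can a heat bath get? \emph{Communications in Mathematical Physics} 292, 131--177.

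Korevaar, J. (2004). \emph{Tauberian Theory}. Springer.

Kuipers, L. and H. Niederreiter (1974). \emph{Uniform Distribution of Sequences}. Wiley.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. \emph{Journal of Mathematical Analysis and Applications} 1, 314--330.

Lamperti, J. (1963). Criteria for stochastic processes II: passage-time moments. \emph{Journal of Mathematical Analysis and Applications} 7, 127--145.

Lu, Y. and F. Zhu (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Meitz, M. and P. Saikkonen (2022a). Subgeometrically ergodic autoregressions. \emph{Econometric Theory} 38, 959--985. arXiv:1904.07089.

Meitz, M. and P. Saikkonen (2022b). Subgeometrically ergodic autoregressions with autoregressive conditional heteroskedasticity. arXiv:2205.11953.

Menshikov, M., S. Popov, and A. Wade (2017). \emph{Non-homogeneous Random Walks}. Cambridge University Press.

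Meyn, S. P. and R. L. Tweedie (1994). State-dependent criteria for convergence of Markov chains. \emph{Annals of Applied Probability} 4, 149--168.

Meyn, S. P. and R. L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability} (2nd ed.). Cambridge University Press.

Stoorvogel, A. A., S. Weiland, and A. Saberi (2004). On stabilization of linear systems with stochastic disturbances and input saturation. \emph{Proceedings of the 43rd IEEE Conference on Decision and Control}.

Sussmann, H. J. and Y. Yang (1991). On the stabilizability of multiple integrators by means of bounded feedback controls. \emph{Proceedings of the 30th IEEE Conference on Decision and Control}.

Trapletti, A., F. Leisch, and K. Hornik (2000). Stationary and integrated autoregressive neural network processes. \emph{Neural Computation} 12, 2427--2450.

Tuominen, P. and R. L. Tweedie (1994). Subgeometric rates of convergence of $f$-ergodic Markov chains. \emph{Advances in Applied Probability} 26, 775--798.

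\endgroup
\end{document}
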